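# Averaging Rotations under Metric Differential Privacy: The Laplace Mechanism Is Optimal for ε ≥ √2, and a Single Column Is Optimal for Small ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metric differential privacy has recently been extended to the rotation group SO(3), with a Laplace mechanism as the recommended choice. In this work, we ask which mechanism is best when the rotation matrices of many users are to be averaged. Privacy is local and refers to the geodesic metric, and error is measured in the squared Frobenius norm. For every budget $\epsilon\ge\sqrt2$, we show that the rescaled Laplace mechanism has the smallest worst-case error of all unbiased protocols, including sequentially interactive ones. For $\epsilon\le1/4$, it is strictly better to discard two randomly chosen columns of the matrix and privatize the third as a direction. For all sufficiently small $\epsilon$, this column mechanism is exactly optimal. In both optimality ranges, we also obtain the exact asymptotic minimax risk for a population mean, with no unbiasedness assumption. For the budgets in between, we determine this risk up to a factor below 1.54. The high-privacy result rests on a sharp gradient inequality on SO(3).

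**Keywords:** metric differential privacy; rotation averaging; Laplace mechanism; Purkayastha mechanism; 3D rotations

## 1. Introduction

Sensitive measurements are often collected only to be aggregated. An ergonomic study, for instance, may record the orientation of a joint for many workers, although the analyst needs only the typical posture and its spread. Metric differential privacy [1] allows each participant to perturb their measurement before sharing it, so that nearby values are hard to tell apart.

Hildebrandt, Schömer and Hildebrandt [2] constructed a Laplace and a Bingham mechanism for three-dimensional rotations. They compared how far a single output falls from its input, recommended the Laplace mechanism, and noted that they knew of no optimality result for their setting. An analyst who averages many reports has a different need, however. A single report does not have to be close to the input, or even be a rotation, as long as the average is accurate.

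In this work, we ask whether a user should send a noisy rotation at all. The answer depends on the budget. For unbiased estimation of the mean matrix under squared error, the Laplace mechanism is exactly optimal when $\epsilon\ge\sqrt2$. When $\epsilon$ is sufficiently small, it is optimal to report only where the rotation sends one random coordinate axis, using the directional mechanism of Weggenmann and Kerschbaum [3]. In that range, every optimal protocol ignores one of the three degrees of freedom in almost every report. Our proof gives no numerical value for "sufficiently small", and between the two ranges we obtain bounds rather than the exact optimum.

## 2. Background

In this section, we fix the geometric notation, describe the averaging task, and review known optimality results.

### 2.1. Rotations and Their Means

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|A\|$ for the Frobenius norm. The geodesic distance $\phi(R,R')\in[0,\pi]$ is the angle of the rotation $R^TR'$, and $\mu$ is the Haar probability measure. Let $[x]_\times$ be the matrix of the cross product with $x$. For an orthonormal triple of vectors $x$, the tangent vectors $R[x]_\times$ are orthonormal.

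The linear functions $g_A(R)=\langle A,R\rangle$ satisfy

$$\int g_A\,d\mu=0,\qquad \int g_A^2\,d\mu=\tfrac13\|A\|^2,\qquad \Delta g_A=-2g_A,\tag{1}$$

and 2 is the smallest positive eigenvalue of $-\Delta$.

The quantity to be estimated is the mean matrix $\bar R=\frac1n\sum_iR_i$. Its projection onto SO(3) is the chordal mean used in rotation averaging [4]. It is also a sufficient statistic for the Bingham family on SO(3) [5].

### 2.2. Two Coordinate Systems

In axis–angle coordinates $\theta\in(0,\pi)$, $\omega\in S^2$, we have

$$R=\cos\theta\,I+(1-\cos\theta)\,\omega\omega^T+\sin\theta\,[\omega]_\times .$$

The metric is $d\theta^2+2(1-\cos\theta)\,d\omega^2$, and $d\mu\propto(1-\cos\theta)\,d\theta\,d\omega$.

For the second system, write the unit quaternion of $R$ as

$$q_0+iq_1=\cos(\beta/2)e^{i\psi_1/2},\qquad q_2+iq_3=\sin(\beta/2)e^{i\psi_2/2},$$

with $\beta\in(0,\pi)$ and $\psi_1,\psi_2$ taken modulo $4\pi$. The metric is $d\beta^2+\cos^2(\beta/2)\,d\psi_1^2+\sin^2(\beta/2)\,d\psi_2^2$, and $d\mu\propto\sin\beta\,d\beta\,d\psi_1d\psi_2$. The diagonal of $R$ is given by

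$$R_{11}=\cos\beta,\qquad R_{22}+R_{33}=(1+\cos\beta)\cos\psi_1,\qquad R_{22}-R_{33}=(1-\cos\beta)\cos\psi_2.\tag{2}$$

The level sets of $\theta$ are spheres around a point. Those of $\beta$ are tori around a closed geodesic.

### 2.3. Metric Differential Privacy in the Local Model

Let $\epsilon>0$. A mechanism $\mathcal M$ on SO(3), with an arbitrary output space, fulfills *$\epsilon\phi$-privacy* if

$$\mathcal M(R)(E)\le e^{\epsilon\phi(R,R')}\mathcal M(R')(E)$$

for all rotations $R,R'$ and all events $E$.

In a *protocol*, users $1,\dots,n$ speak once each, in order. User $i$ produces a report $Y_i$ by applying an $\epsilon\phi$-private mechanism to $R_i$. This mechanism may depend on public randomness $Y_0$ and on earlier reports. The analyst computes an estimate $\hat\Theta\in\mathbb R^{3\times3}$ from the transcript $(Y_0,\dots,Y_n)$.

The protocol is *unbiased* if $\mathbb E\hat\Theta=\bar R$ for all inputs. Its *error* is the supremum of $\mathbb E\|\hat\Theta-\bar R\|^2$ over all inputs.

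In the simplest protocols, each report is turned into a matrix $Z$ with $\mathbb EZ=R$ and constant squared norm $C$, and these matrices are averaged. The error is then $(C-3)/n$. We call $C$ the *cost*.

### 2.4. The Laplace and Purkayastha Mechanisms

The Laplace mechanism of [2] releases a rotation $Y$ with density proportional to $e^{-\epsilon\phi(R,Y)}$. The Purkayastha mechanism of [3] maps $x\in S^2$ to a direction $y$ with density proportional to $e^{-\epsilon\angle(x,y)}$. By symmetry, $\mathbb EY=\frac\lambda3R$ and $\mathbb Ey=px$, where

$$\lambda(\epsilon)=\frac{\int_0^\pi(1+2\cos t)(1-\cos t)e^{-\epsilon t}dt}{\int_0^\pi(1-\cos t)e^{-\epsilon t}dt},\qquad p(\epsilon)=\frac{\int_0^\pi\cos t\,\sin t\,e^{-\epsilon t}dt}{\int_0^\pi\sin t\,e^{-\epsilon t}dt}.$$

We also need $\lambda_-:=-\lambda(-\epsilon)$. With $N=\epsilon^2+4$, elementary integration gives

$$p=\frac{\epsilon^2+1}{N}\tanh\frac{\pi\epsilon}2,\qquad \lambda=\frac{\epsilon^2(1-p)}{Np-\epsilon^2},\qquad \lambda_-=\frac{\epsilon^2(1+p)}{Np+\epsilon^2}.\tag{3}$$

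Here $Np-\epsilon^2$ is a positive multiple of the normalizing integral in $\lambda$, so it is positive. As $\epsilon\to0$, we have $p\sim\pi\epsilon/8$ and $\lambda\sim2\epsilon/\pi$.

### 2.5. Known Optimality Results

Koufogiannis, Han and Pappas [6] proved that Laplace noise minimizes the mean squared error among additive metric-private mechanisms on Euclidean space, at every budget. Boedihardjo, Strohmer and Vershynin [7] bounded the accuracy of a single release on general metric spaces. On manifolds, Reimherr, Bharath and Soto [8] studied private Fréchet means in the central model, and Chang, Jiang and Hu [9] developed locally private inference from randomized gradients. None of these works determines an optimal local mechanism for averaging rotations.

Closest to our question is the theorem of Asi, Feldman and Talwar [10]. For unit vectors under ordinary local differential privacy, they showed that the PrivUnit mechanism is exactly optimal among non-interactive unbiased protocols. Our Section 3.1 follows their strategy of passing to uniform inputs and a single user. Random projections have also been used in that problem, to save computation and communication at a small loss in accuracy [11].

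On a sphere, every mean vector can be rotated onto a fixed axis, which leaves a one-dimensional problem. A mean matrix has three singular values, and their proportions must be optimized as well. This is the main difficulty addressed below.

## 3. Results

### 3.1. From Protocols to Densities

**Definition 1.** *A probability density $f$ with respect to $\mu$ is **admissible** if $u=\ln f$ is $\epsilon$-Lipschitz for $\phi$. We write $\mathbb E_f$ for integration against $f\,d\mu$ and set*

$$M(f)=\mathbb E_f[R],\qquad m_*=\max_{f\text{ admissible}}\|M(f)\|,\qquad C_*=9/m_*^2 .$$

The maximum exists by the Arzelà–Ascoli theorem. Every admissible density satisfies $f\le e^{\pi\epsilon}$, and $|\nabla u|\le\epsilon$ almost everywhere.

**Theorem 1.** *Let $\epsilon>0$.*

*(a) For every $n$, the smallest error of an unbiased protocol is $(C_*-3)/n$. In any protocol attaining it, the likelihood of almost every report, as a function of that user's rotation, is proportional to a maximizer in Definition 1.*

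*(b) Let the inputs be drawn independently from an unknown distribution on SO(3). Over all protocols, biased or not, the minimax mean squared error for the population mean is $(C_*+o(1))/n$ as $n\to\infty$.*

**Proof of Theorem.** *Upper bounds.* Let $f$ be a maximizer and $M=M(f)$. On input $R$, draw $(U_1,U_2)$ with density $f(U_1^TRU_2)$ with respect to $\mu\otimes\mu$, and release $Z=3U_1MU_2^T/m_*^2$. This mechanism is $\epsilon\phi$-private, since $R\mapsto U_1^TRU_2$ is an isometry.

The rotation $Q=U_1^TRU_2$ has density $f$ and is independent of the uniform rotation $U_2$. Hence

$$\mathbb E[U_1MU_2^T]=R\,\mathbb E[U_2Q^TMU_2^T]=R\,\mathbb E[U_2M^TMU_2^T]=\tfrac13m_*^2R .$$

Thus $\mathbb EZ=R$ and $\|Z\|^2=C_*$, which gives both upper bounds.

*Lower bound in (a).* Draw the inputs independently from $\mu$, and let $P_0$ be the law of the transcript. The map $R_i\mapsto(Y_0,\dots,Y_i)$ is an $\epsilon\phi$-private mechanism. By Appendix A, the posterior density $f_i$ of $R_i$ given $Y_0,\dots,Y_i$ is admissible.

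By Bayes' rule, the transcript has density $\prod_if_i(R_i)$ with respect to $P_0$, given the inputs. Therefore $M_i=M(f_i)$ is the conditional mean of $R_i$ given the whole transcript. The $M_i$ are martingale differences, because $R_i$ has mean zero and is independent of earlier reports. Unbiasedness and the Cauchy–Schwarz inequality now give

$$3=\mathbb E\Big\langle\hat\Theta,\sum_iR_i\Big\rangle=\mathbb E\Big\langle\hat\Theta,\sum_iM_i\Big\rangle\le\Big(\mathbb E\|\hat\Theta\|^2\sum_i\mathbb E\|M_i\|^2\Big)^{1/2}.$$

Since $\|M_i\|\le m_*$, we obtain $\mathbb E\|\hat\Theta-\bar R\|^2=\mathbb E\|\hat\Theta\|^2-3/n\ge(C_*-3)/n$. Equality requires $\|M_i\|=m_*$ almost surely.

*Lower bound in (b).* For $\|\Theta\|\le\rho<1/6$, the density $1+3\langle\Theta,R\rangle$ has mean $\Theta$. The transcript then has density $\prod_i(1+3\langle\Theta,M_i\rangle)$ with respect to $P_0$. Its score is the sum of the martingale differences $3M_i/(1+3\langle\Theta,M_i\rangle)$, so its Fisher information satisfies

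$$\operatorname{tr}\mathcal I(\Theta)\le 9nm_*^2/(1-3\rho m_*)^2 .$$

Fix a smooth prior supported in this ball, with finite Fisher information $J$. The van Trees inequality [12] in dimension nine bounds the Bayes risk of every estimator below by $81/(\mathbb E\operatorname{tr}\mathcal I(\Theta)+J)$. Letting $n\to\infty$ and then $\rho\to0$ proves the claim. □

Replacing $f(R)$ by $f(U_1RU_2^T)$ preserves admissibility and turns $M(f)$ into $U_1^TM(f)U_2$. By the singular value decomposition, we may therefore assume the *normal form*

$$M(f)=\operatorname{diag}(m_1,m_2,m_3),\qquad m_1\ge m_2\ge|m_3| .$$

### 3.2. The Column Mechanism

The Laplace mechanism, rescaled to $Z=3Y/\lambda$, has cost $C_{\rm Lap}=27/\lambda^2$. Its likelihoods are the *Laplace densities* $f(R)\propto e^{-\epsilon\phi(R,Y)}$, for which $\|M(f)\|=\lambda/\sqrt3$. We compare it with a mechanism that does not release a rotation.

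**Definition 2.** *On input $R$, the **column mechanism** picks $j\in\{1,2,3\}$ uniformly and applies the Purkayastha mechanism to the column $Re_j$, obtaining $y$. It releases $Z=(3/p)\,ye_j^T$.*

Its likelihoods belong to the family of *column densities* $f(R)\propto e^{-\epsilon\angle(Rx,y)}$ with $x,y\in S^2$. These satisfy $M(f)=p\,yx^T$.

**Theorem 2.** *The column mechanism is $\epsilon\phi$-private and unbiased, with cost $C_{\rm col}=9/p^2$. For $0<\epsilon\le1/4$, we have $C_{\rm col}<C_{\rm Lap}$. As $\epsilon\to0$, the ratio $C_{\rm Lap}/C_{\rm col}$ tends to $3\pi^4/256\approx1.14$.*

**Proof of Theorem.** Privacy follows from $\angle(Re_j,R'e_j)\le\phi(R,R')$. Moreover, $\mathbb EZ=\sum_jRe_je_j^T=R$. The limit follows from (3), which also shows that $C_{\rm col}<C_{\rm Lap}$ is equivalent to

$$(1-p)(1+\sqrt3\,p)<4\sqrt3\,(p/\epsilon)^2 .$$

Let $\epsilon\le1/4$. Then $p\le p(1/4)<0.098$. The left side increases with $p$ in this range, so it is below $1.056$. From $\tanh z\ge z/(1+z^2/3)$, we get

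$$\frac p\epsilon\ge\frac\pi8\cdot\frac{1+0.738\,\epsilon^2}{1+0.823\,\epsilon^2}>0.3906 .\tag{4}$$

The right side therefore exceeds $1.057$. □

### 3.3. Bounds Along a Single Coordinate

We first maximize $\mathbb E_f[\operatorname{tr}R]$ and $\mathbb E_f[R_{11}]$, keeping an exact expression for the shortfall. The two cases are treated together, with the following notation.

| Coordinate $r$ | Weight $w$ | Function $g$ | Value $\bar g$ | Constant $v$ |
|---|---|---|---|---|
| $\theta$ | $1-\cos\theta$ | $\operatorname{tr}R=1+2\cos\theta$ | $\lambda$ | $(3-\lambda)/3$ |
| $\beta$ | $\sin\beta$ | $R_{11}=\cos\beta$ | $p$ | $(1-p)/2$ |

For an admissible $f=e^u$, define

$$V(r)=\frac{e^{\epsilon r}}{w(r)}\int_0^r(g(t)-\bar g)\,w(t)e^{-\epsilon t}dt,\qquad d\nu=V\,(\epsilon+\partial_ru)\,f\,d\mu .$$

The function $V$ is the analogue of the dual variable in [6].

**Lemma 1.** *In both cases, $V\ge v\sin r$, so $\nu$ is a nonnegative measure. Every bounded function $H$ of the two remaining coordinates satisfies*

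$$\mathbb E_f[(\bar g-g)H]=\int H\,d\nu .\tag{5}$$

*In particular, $\nu$ has total mass $\delta:=\bar g-\mathbb E_fg\ge0$. If $\delta=0$, then $f\propto e^{-\epsilon r}$.*

**Proof of Lemma.** The function $e^{-\epsilon r}w\,(V-v\sin r)$ vanishes at $0$ and $\pi$. Its derivative is

$$e^{-\epsilon r}w\,\sin r\,\big(\epsilon v-\alpha\tan(r/2)\big),$$

where $\alpha=2\lambda/3$ in the first case and $\alpha=p$ in the second. The function thus increases and then decreases, so it is nonnegative.

Along each coordinate line, integration by parts gives

$$\int_0^\pi(\bar g-g)wf\,dr=-\int_0^\pi(e^{-\epsilon r}wV)'\,e^{\epsilon r}f\,dr=\int_0^\pi V(\epsilon+\partial_ru)\,wf\,dr .$$

This proves (5). If $\delta=0$, then $\partial_ru=-\epsilon$ almost everywhere. Since $|\nabla u|\le\epsilon$, the other derivatives vanish, and $u+\epsilon r$ is constant. □

We can repeat the integration by parts for $r=\theta$ with $-\epsilon$ in place of $\epsilon$ and $\bar g=-\lambda_-$. The new $V$ is nonnegative, because its integrand has integral zero and changes sign once, from positive to negative. As $-\epsilon+\partial_\theta u\le0$, we obtain $\mathbb E_f[\operatorname{tr}R]\ge-\lambda_-$.

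Apply this last bound to the density $f(R\operatorname{diag}(-1,-1,1))$. Together with Lemma 1, it shows that every admissible density in normal form satisfies

$$m_1\le p,\qquad m_1+m_2+m_3\le\lambda,\qquad m_1+m_2-m_3\le\lambda_- .\tag{6}$$

For the Laplace density, the first of these inequalities reads $\lambda\le3p$.

**Lemma 2.** *Let $M$ be in normal form, and let the three left-hand sides in (6) be at most $a$, $b$ and $b_-$, respectively. Then*

$$\|M\|^2\le a^2+\tfrac12(b-a)^2+\tfrac12(b_--a)^2 .$$

**Proof of Lemma.** The vector $m=(m_1,m_2,m_3)$ is a nonnegative combination of $(1,0,0)$, $(1,1,1)$ and $(1,1,-1)$. Let $z$ be the vector whose scalar products with these three are $a$, $b$ and $b_-$. Then $m\cdot m\le m\cdot z$, so $|m|\le|z|$. The stated bound equals $|z|^2$. □

### 3.4. Optimality of the Laplace Mechanism

The bounds (6) still allow a density to give up a little trace and gain norm by making its singular values unequal. The next lemma limits this gain. The idea is that any variation across the axes $\omega$ uses part of the gradient budget, and $\nu$ records how much.

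**Lemma 3.** *Let $f$ be admissible and in normal form. Put $\delta=\lambda-\operatorname{tr}M(f)$, and let $B$ be the traceless part of $M(f)$. With $c=2/(1+\lambda)$ and $\gamma=(3-\lambda)/(1+\lambda)$, we have*

$$3\|B\|^2\le2c^2\delta^2+\epsilon\gamma\delta .$$

**Proof of Lemma.** We use Lemma 1 with $r=\theta$. We may assume $B\ne0$, and hence $\delta>0$. Let $\hat B=B/\|B\|$ and $H(\omega)=\omega^T\hat B\omega$. The axis–angle formula gives $\|B\|=\mathbb E_f[(1-\cos\theta)H]$. Since

$$1-\cos\theta=c\,(\lambda-1-2\cos\theta)+\gamma\,(1+\cos\theta),$$

Equation (5) yields

$$\|B\|=c\int H\,d\nu+\gamma L,\qquad L:=\mathbb E_f[(1+\cos\theta)H].\tag{7}$$

The function $H$ is a spherical harmonic with $\Delta_\omega H=-6H$. Integrating by parts on $S^2$ gives $L=\frac16\mathbb E_f[(1+\cos\theta)\nabla_\omega H\cdot\nabla_\omega u]$. The Lipschitz condition and Lemma 1 imply

$$(1+\cos\theta)|\nabla_\omega u|^2\le2\sin^2\theta\,\big(\epsilon^2-(\partial_\theta u)^2\big)\le\frac{4\epsilon}{v}\,V\,(\epsilon+\partial_\theta u).$$

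Also, $\mathbb E_f[1+\cos\theta]\le(1+\lambda)/2$. By the Cauchy–Schwarz inequality,

$$L^2\le\frac1{36}\cdot\frac{1+\lambda}2\cdot\frac{4\epsilon}v\int|\nabla_\omega H|^2d\nu=\frac{\epsilon}{6\gamma}\int|\nabla_\omega H|^2d\nu .\tag{8}$$

Write the largest and smallest eigenvalues of $\hat B$ as $k\pm h$. The third eigenvalue is $-2k$, so $6k^2+2h^2=1$. From $|(\hat B-kI)\omega|\le h$, we get

$$|\nabla_\omega H|^2=4\big(|\hat B\omega|^2-H^2\big)\le4\big(h^2-(H-k)^2\big).$$

Let $t=\delta^{-1}\int(H-k)\,d\nu$. By Jensen's inequality, the integral in (8) is at most $4\delta(h^2-t^2)$. Inserting this into (7) gives

$$\|B\|\le c\delta k+c\delta t+\sqrt{\tfrac23\epsilon\gamma\delta}\,\sqrt{h^2-t^2}\le c\delta k+h\sqrt{c^2\delta^2+\tfrac23\epsilon\gamma\delta}.$$

A final application of Cauchy–Schwarz, using $6k^2+2h^2=1$, yields

$$\|B\|^2\le\tfrac16c^2\delta^2+\tfrac12\big(c^2\delta^2+\tfrac23\epsilon\gamma\delta\big),$$

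which is the claim. □

**Theorem 3.** *For $\epsilon\ge\sqrt2$, the maximizers in Definition 1 are exactly the Laplace densities. Hence $C_*=C_{\rm Lap}$, and the rescaled Laplace mechanism is optimal in both senses of Theorem 1.*

**Proof of Theorem.** We have $N\ge6$. Equation (3) gives $\epsilon^2<Np<\epsilon^2+1$, and therefore

$$p<1-\frac3N,\qquad \lambda>3-\frac{12}N,\qquad \lambda_-<1-\frac2N .$$

In particular, $\lambda>1$, $c<1$, and $\epsilon\gamma<3\epsilon/(\epsilon^2+1)\le\sqrt2$.

Let $f$ be admissible and in normal form, with $M=M(f)$ and $\delta=\lambda-\operatorname{tr}M$. If $\delta=0$, then $f$ is a Laplace density. It remains to show that $\|M\|^2<\lambda^2/3$ whenever $\delta>0$.

If $0<\delta<1/N$, Lemma 3 gives

$$3\|M\|^2=(\lambda-\delta)^2+3\|B\|^2\le\lambda^2-\delta\big(2\lambda-(1+2c^2)\delta-\epsilon\gamma\big).$$

The last bracket exceeds $2-\frac12-\sqrt2$, which is positive.

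If $\delta\ge1/N$, we apply Lemma 2 with $a=1-3/N$, $b=\lambda-1/N$ and $b_-=1-2/N$. After expansion, its bound reads

$$\|M\|^2\le\frac{\lambda^2}3+\frac{(3a-\lambda)^2}6-\frac{\lambda-a}N+\frac1{N^2}.$$

Here $0\le3a-\lambda<3/N$, where the first inequality uses $\lambda\le3p$. Also, $\lambda-a>(2N-9)/N\ge3/N$. The last three terms therefore sum to less than $(\frac32-3+1)/N^2<0$. □

### 3.5. Optimality of the Column Mechanism

For small budgets, we need a different way to restrict the singular values. By (1) and integration by parts, every admissible $f=e^u$ satisfies

$$\langle A,M(f)\rangle=\tfrac12\,\mathbb E_f[\nabla g_A\cdot\nabla u]\le\tfrac\epsilon2\,\mathbb E_f|\nabla g_A| .\tag{9}$$

When $\epsilon$ is small, $f$ is close to 1. In Appendix B, we prove the sharp inequality

$$\int|\nabla g_A|\,d\mu\le\frac\pi4\|A\|,\qquad\text{with equality if and only if }\operatorname{rank}A\le1 .\tag{10}$$

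It forces the mean of a maximizer to be close to rank one. A counterpart of Lemma 3 then shows that its rank is exactly one.

**Theorem 4.** *There is an $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, the maximizers in Definition 1 are exactly the column densities. For these budgets, $C_*=C_{\rm col}$, and the column mechanism is optimal in both senses of Theorem 1.*

**Proof of Theorem.** Suppose not. Then there is a sequence of budgets $\epsilon\to0$ with maximizers $f$ that are not column densities. Put each $f$ in normal form, and write $M=M(f)$ and $\delta=p-m_1$. We have $\|M\|\ge p$, and Lemma 1 gives $\delta>0$. All limits below refer to this sequence.

*Step 1: $\delta/p\to0$.* Let $A=M/\|M\|$. By (9),

$$p\le\|M\|\le\tfrac\epsilon2e^{\pi\epsilon}\int|\nabla g_A|\,d\mu .$$

Since $p\sim\pi\epsilon/8$, every limit point of $A$ attains equality in (10). Hence $A\to\operatorname{diag}(1,0,0)$, that is, $m_1/\|M\|\to1$. The claim follows from $m_1\le p\le\|M\|$.

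*Step 2: a bound on $m_2$ and $m_3$.* We use Lemma 1 with $r=\beta$. Let $u_1=\partial_{\psi_1}u/\cos(\beta/2)$ and $u_2=\partial_{\psi_2}u/\sin(\beta/2)$ be the angular components of $\nabla u$. Then $u_1^2+u_2^2\le2\epsilon(\epsilon+\partial_\beta u)$, so

$$\mathbb E_f\big[\sin\beta\,(u_1^2+u_2^2)\big]\le\frac{4\epsilon\delta}{1-p}.\tag{11}$$

Combining (2) and (5) with the identity $(1-p)(1+\cos\beta)=(1+p)(1-\cos\beta)-2(p-\cos\beta)$ gives

$$\begin{aligned}(1-p)(m_2+m_3)&=(1+p)L_1-2\int\cos\psi_1\,d\nu,\\(1+p)(m_2-m_3)&=(1-p)L_2+2\int\cos\psi_2\,d\nu .\end{aligned}\tag{12}$$

Here, after integration by parts in $\psi_1$ and $\psi_2$,

$$\begin{aligned}L_1&:=\mathbb E_f[(1-\cos\beta)\cos\psi_1]=-\mathbb E_f[\sin\beta\,\sin(\beta/2)\sin\psi_1\,u_1],\\L_2&:=\mathbb E_f[(1+\cos\beta)\cos\psi_2]=-\mathbb E_f[\sin\beta\,\cos(\beta/2)\sin\psi_2\,u_2].\end{aligned}$$

Both $\sin\beta\sin^2(\beta/2)\sin^2\psi_1$ and $\sin\beta\cos^2(\beta/2)\sin^2\psi_2$ have Haar integral $\pi/16$. By Cauchy–Schwarz, the bound $f\le e^{\pi\epsilon}$ and (11),

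$$L_1^2+L_2^2\le e^{\pi\epsilon}\,\frac\pi{16}\cdot\frac{4\epsilon\delta}{1-p}=(2+o(1))\,p\delta .$$

Each integral in (12) has absolute value at most $\delta$. The triangle inequality in $\mathbb R^2$ now gives

$$\sqrt{m_2^2+m_3^2}\le(1+o(1))\big(\sqrt{p\delta}+2\delta\big).$$

*Step 3: the contradiction.* From $\|M\|\ge p$, we get $m_2^2+m_3^2\ge\delta(2p-\delta)$. Dividing the bound of Step 2 by $\sqrt{p\delta}$ therefore yields

$$\sqrt{2-\delta/p}\le(1+o(1))\big(1+2\sqrt{\delta/p}\big).$$

By Step 1, this implies $\sqrt2\le1$, a contradiction. □

### 3.6. Comparing the Mechanisms

For the remaining budgets, we can bound how much any other protocol could gain.

**Theorem 5.** *For every $\epsilon>0$,*

$$C_*\ge\max\left\{\frac{54}{\epsilon^2}-27,\ \frac{18}{2p^2+(\lambda-p)^2+(\lambda_--p)^2}\right\}\tag{13}$$

*and*

$$\min\{C_{\rm Lap},C_{\rm col}\}\le(5-2\sqrt3)\,C_*<1.54\,C_* .$$

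*For $\epsilon\le1/4$, we have $C_{\rm col}<1.13\,C_*$.*

**Proof of Theorem.** Let $f$ be admissible and $\sigma^2=\int(f-1)^2d\mu$. By (1), the functions $\sqrt3R_{ij}$ are orthonormal with mean zero, so $3\|M(f)\|^2\le\sigma^2$. The Poincaré inequality gives $2\sigma^2\le\int|\nabla f|^2d\mu\le\epsilon^2(1+\sigma^2)$. Thus $m_*^2\le\epsilon^2/(6-3\epsilon^2)$ for $\epsilon<\sqrt2$. This is the first bound in (13), which is trivial for larger $\epsilon$. Together with (4), it also gives the factor 1.13. The second bound in (13) follows from (6) and Lemma 2.

Next, apply (9) to $f\propto e^{-\epsilon\beta}$ and $g_A=\cos\beta$. This gives $p\le\frac\epsilon2\mathbb E_f\sin\beta\le\frac\epsilon2\sqrt{1-p^2}$, that is, $Np^2\le\epsilon^2$. By (3),

$$\frac1{\lambda_-}-\frac1\lambda=\frac{2(\epsilon^2-Np^2)}{\epsilon^2(1-p^2)}\ge0 .$$

We may therefore use Lemma 2 with $a=\max\{p,\lambda/\sqrt3\}$ and $b=b_-=\sqrt3\,a$. It yields $m_*^2\le(5-2\sqrt3)a^2$. □

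Table 1 evaluates these formulas. Numerically, the two costs cross near $\epsilon=0.267$.

**Table 1.** Rounded costs and lower bounds on $C_*$. The last lower bound comes from Theorem 3 and the others from (13).

| $\epsilon$ | $C_{\rm Lap}$ | $C_{\rm col}$ | Lower bound |
|---|---|---|---|
| 0.1 | 6352 | 5845 | 5373 |
| 0.25 | 950.2 | 942.2 | 837.0 |
| 0.5 | 215.3 | 241.9 | 189.0 |
| 0.75 | 88.4 | 112.2 | 73.7 |
| 1 | 46.9 | 66.9 | 41.3 |
| 2 | 11.4 | 23.2 | 11.4 |

The Bingham mechanism of [2] has noise density proportional to $e^{\kappa\cos\theta}$ for some $\kappa>0$, and it is $\epsilon\phi$-private exactly when $\kappa\le\epsilon$. At $\kappa=\epsilon\to0$, the mean trace of its noise is asymptotic to $\epsilon/2$ by (1). Its cost is then asymptotic to $108/\epsilon^2$, compared with about $66.6/\epsilon^2$ for the Laplace mechanism and $58.4/\epsilon^2$ for the column mechanism.

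## 4. Discussion

For the task of averaging, our results prove the recommendation of [2] correct over a wide range of budgets. At $\epsilon=\sqrt2$, the mean cosine of the Laplace noise angle is only about 0.05. Theorem 3 thus covers the budgets at which a single report resembles its input. The recommendation fails at high privacy, where only the aggregate is informative. For sufficiently small $\epsilon$, Theorems 1 and 4 show that the likelihood of almost every report in an optimal unbiased protocol depends on $R$ only through one direction $Rx$.

No such change occurs for the mean vector on a sphere, including $S^3$. There, the integration by parts in Lemma 1 shows that the Purkayastha density has the longest mean at every budget. On SO(3), antipodal symmetry makes the natural mean quadratic in the quaternion, and densities concentrated around a point compete with densities concentrated around a closed geodesic. The same competition between spheres and tori appears in the isoperimetric problem on real projective 3-space, solved by Ritoré and Ros [13], although our proofs do not use their result.

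We have not determined $C_*$ for $\epsilon_0<\epsilon<\sqrt2$. We conjecture that $C_*=\min\{C_{\rm Lap},C_{\rm col}\}$ for every $\epsilon$, with a single change of mechanism near $0.267$.

## Appendix A. Posterior Densities of Private Mechanisms

**Theorem A1.** *Let $R\sim\mu$, and let $Y$ be the output of an $\epsilon\phi$-private mechanism $\mathcal M$ on input $R$. Almost surely, the law of $R$ given $Y$ has an admissible density.*

**Proof of Theorem.** Let $P=\int\mathcal M(R)\,d\mu(R)$, so that $e^{-\pi\epsilon}P\le\mathcal M(R)\le e^{\pi\epsilon}P$. For $R$ in a countable dense set, choose a density $k(\cdot,R)$ of $\mathcal M(R)$ with respect to $P$. Outside a single null set of outputs $y$, privacy makes $\ln k(y,\cdot)$ an $\epsilon$-Lipschitz function on this dense set. Extend it continuously to SO(3).

For each event $E$, the map $R\mapsto\mathcal M(R)(E)$ is continuous. By bounded convergence, $k(\cdot,R)$ is therefore a density of $\mathcal M(R)$ for every $R$. Fubini's theorem shows that $\int k(y,R)\,d\mu(R)=1$ for almost every $y$, and that $k(y,\cdot)$ is the posterior density. □

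## Appendix B. A Sharp Gradient Inequality on SO(3)

**Theorem A2.** *For every real $3\times3$ matrix $A$, we have $F(A):=\int|\nabla g_A|\,d\mu\le\frac\pi4\|A\|$. Equality holds if and only if $A$ has rank at most one.*

**Proof of Theorem.** We may assume $\|A\|=1$. If $A$ has rank one, invariance allows us to take $g_A=\cos\beta$. Then $F(A)=\frac12\int_0^\pi\sin^2\beta\,d\beta=\pi/4$. From now on, let $A$ have rank at least two.

*Step 1: reduction to $S^2$.* Let $x$ be uniform on $S^2$ and independent of $R\sim\mu$. Since $\langle A,R[x]_\times\rangle$ is the derivative of $g_A$ in a uniformly random unit direction,

$$F(A)=2\,\mathbb E|\langle A,R[x]_\times\rangle| .$$

Fix $x$, and let $s_1,s_2,0$ be the singular values of $A(I-xx^T)$. The matrix $[x]_\times$ is a rotation times $I-xx^T$. By invariance of $\mu$, the variable $\langle A,R[x]_\times\rangle$ has the law of

$$X=s_1R_{22}+s_2R_{33}=q^TKq,\qquad K=\operatorname{diag}(a,-a,b,-b).$$

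Here $a=s_1+s_2$, $b=s_1-s_2$, and $q$ is uniform on $S^3$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^4$. Computing $\mathbb E\exp(z\,\xi^TK\xi/2)$ in polar and in Cartesian coordinates gives, for small $z$,

$$\mathbb E(1-zX)^{-2}=\big((1-z^2a^2)(1-z^2b^2)\big)^{-1/2}.$$

Now let $\psi$ be a uniform angle, put $\rho=(a^2\cos^2\psi+b^2\sin^2\psi)^{1/2}$, and let $U$ be independent and uniform on $[-1,1]$. Then $\mathbb E(1-z\rho U)^{-2}=\mathbb E(1-z^2\rho^2)^{-1}$ equals the same expression. The bounded variables $X$ and $\rho U$ thus have the same moments, and hence the same law. In particular, $2\,\mathbb E|X|=\mathbb E\rho$.

Put $T=s_1^2+s_2^2$ and $D=s_1s_2$, so that $\rho^2=T+2D\cos2\psi$. Our rank assumption makes $T$ positive for every $x$. In the binomial expansion of $\rho$, the odd terms average to zero, and all even terms after the first are nonpositive. Keeping the first two even terms and averaging over $x$, we find

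$$F(A)\le\mathbb E\big[T^{1/2}-\tfrac14D^2T^{-3/2}\big].\tag{A1}$$

*Step 2: integration by parts on $S^2$.* Let $S=A^TA$, which has trace 1. Let $\sigma_2>0$ and $\sigma_3\ge0$ be the second and third elementary symmetric functions of its eigenvalues. The quantities $T$ and $D^2$ are the trace and determinant of the compression of $S$ to $x^\perp$. Therefore

$$T=1-x^TSx,\qquad D^2=x^T\operatorname{adj}(S)\,x=x^T(S^2-S+\sigma_2I)\,x .$$

On the sphere, $|\nabla T|^2=4\big(x^TS^2x-(1-T)^2\big)$ and $\Delta T=4-6T$. It follows that

$$D^2=\sigma_2-T(1-T)+\tfrac14|\nabla T|^2,\qquad \mathbb E\big[|\nabla T|^2T^{-3/2}\big]=2\,\mathbb E\big[(4-6T)T^{-1/2}\big].$$

Substituting into (A1) gives

$$F(A)\le\mathbb E\,G(T)-\tfrac14\sigma_2\,\mathbb E\,T^{-3/2},\qquad G(T):=\tfrac32T^{1/2}-\tfrac14T^{-1/2}.\tag{A2}$$

*Step 3: comparison with rank one.* For a positive definite $3\times3$ matrix $P$, the formula for the volume of an ellipsoid gives $\mathbb E(x^TPx)^{-3/2}=(\det P)^{-1/2}$. Taking $P=(1+s)I-S$ with $s\ge0$, and writing $W=s(1+s)^2$, we obtain

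$$\mathbb E(T+s)^{-3/2}=\big(W+(1+s)\sigma_2-\sigma_3\big)^{-1/2}\ge\big(W+(1+s)\sigma_2\big)^{-1/2}.\tag{A3}$$

The rank-one counterpart of $T$ is $T_0=1-x_1^2$. It satisfies $\mathbb E(T_0+s)^{-3/2}=W^{-1/2}$ for $s>0$, and $\mathbb E\,G(T_0)=\frac{3\pi}8-\frac\pi8=\frac\pi4$.

We now use the representations

$$T^{-1/2}=\tfrac12\int_0^\infty(T+s)^{-3/2}ds,\qquad T^{1/2}=\tfrac14\int_0^\infty\big(s^{-1/2}-s(T+s)^{-3/2}\big)ds .$$

Their integrands are nonnegative, so we may take expectations under the integrals. Doing so for $T$ and $T_0$ and applying (A3) gives

$$\begin{aligned}\mathbb E\,G(T)-\frac\pi4&\le\frac18\int_0^\infty(3s+1)\Big(W^{-1/2}-\big(W+(1+s)\sigma_2\big)^{-1/2}\Big)ds\\&<\frac18\int_0^\infty(3s+1)(1+s)\Big(W^{-1/2}-(W+\sigma_2)^{-1/2}\Big)ds\\&=\frac18\int_0^\infty\Big(W^{-1/2}-(W+\sigma_2)^{-1/2}\Big)dW=\frac{\sqrt{\sigma_2}}4 .\end{aligned}$$

The second line uses the strict convexity of $t\mapsto(W+t)^{-1/2}$, and the third uses $dW=(3s+1)(1+s)\,ds$.

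Finally, (A3) at $s=0$ gives $\frac14\sigma_2\,\mathbb E\,T^{-3/2}\ge\frac14\sqrt{\sigma_2}$. Inserting both estimates into (A2) yields $F(A)<\pi/4$. □
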